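# Integral Inverse Matching Problems: Tight Factors Two and Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a feasible solution of a combinatorial problem, the inverse problem asks for a smallest change of the weights that makes this solution optimal. For matchings in non-bipartite graphs, it is solvable in polynomial time if the changes are continuous, but hard if they have to be integral.

We determine how much integrality costs, for integral original weights and the unweighted $\ell_1$-norm. Every feasible rational modification can be rounded in polynomial time to a feasible integral one. The norm grows by a factor of at most two for min weight perfect matching and at most four for max weight matching. More generally, the factor four holds for all 0-1 programs with an integral constraint matrix whose columns have $\ell_1$-norm at most two. The factor two holds if, in addition, all constraints are equations or parity conditions. For the two matching problems, two and four are exactly the worst-case ratios between the integral and the continuous optimum, and any better approximation factor would give a factor below two for vertex cover. No constant bounds the ratio if weights can only be increased, if the norm is weighted, or if general integer variables are allowed.

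## 1 Introduction

Let $Y\subseteq\{0,1\}^n$ be the feasible set of a lower-level problem with original weights $d\in\mathbb Z^n$, and let $y^0\in Y$ be a required solution. We call a modification $w\in\mathbb R^n$ *feasible* if

$$y^0\in\operatorname*{arg\,min}_{y\in Y}\,(d+w)^\top y .$$

The continuous inverse problem asks for the least value $\mathrm{opt}_{\mathbb R}$ of $\|w\|_1$ over all feasible $w$. The integral inverse problem asks for the least value $\mathrm{opt}_{\mathbb Z}$ over all feasible $w\in\mathbb Z^n$. Ties on the lower level are allowed, so this is the optimistic version. Unless we say otherwise, the entries of $w$ may have either sign.

The continuous problem is solvable in polynomial time whenever the lower-level problem is [AO01]; see [LZ03] for perfect matchings. Ley and Merkert [LM26] ask what changes under the integrality constraint. They show that nothing changes for totally unimodular matrices and spanning trees. Frank and Murota [FM22] give a min-max formula for integral inverse problems over box-TDI polyhedra. For non-bipartite matching, however, the two optima can differ and the continuous problem is not half-integral [LM26]. Ley and Merkert also show that rounding up gives no constant factor for the inverse linear program, and they remark that their example does not carry over to 0-1 problems.

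They leave open whether integral inverse perfect matching is solvable in polynomial time. Its hardness is in fact reported in [BMV22], where it is attributed to Demange and Monnot [DM14]. The question that remains is how close one can get to the integral optimum, and how much the continuous optimum says about it. Rounding results are known mainly for the $\ell_\infty$-norm [ABSS18, BMV23]. Recent work treats integral modifications for matroids [BMS25], integer optimization over norm balls [AH26] and partial inverse problems [GHJ+26]. To the best of our knowledge, neither a constant-factor approximation nor a constant bound on $\mathrm{opt}_{\mathbb Z}/\mathrm{opt}_{\mathbb R}$ was known for non-bipartite matching with respect to $\ell_1$.

We answer this question for the 0-1 programs in the matching class of Edmonds and Johnson [EJ70]. For all of them, $\mathrm{opt}_{\mathbb Z}\le4\,\mathrm{opt}_{\mathbb R}$. If the constraints are equations or parity conditions, as for perfect matchings, $f$-factors and $T$-joins, then $\mathrm{opt}_{\mathbb Z}\le2\,\mathrm{opt}_{\mathbb R}$. Both bounds come with a deterministic polynomial-time rounding algorithm. The factor two is tight for perfect matching, and the factor four is tight for max weight matching. This holds for the ratio of the optima and, unless vertex cover has an approximation factor below two, also for polynomial-time approximation. Thus two lower-level problems that are usually regarded as interchangeable have different approximation thresholds on the upper level.

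We start from a standard technique, which is to round potentials at a common threshold [BTV99]. Applying it symmetrically yields half-integral solutions, as in [Hoc02], and settles the case without odd-set constraints. A related factor-two result concerns deleting edges so that a given maximum matching also becomes a maximum fractional matching [BCK+15]. The difficulty lies in the odd sets, because every blossom shifts the thresholds and blossoms can be nested to linear depth. Our main technical result, Lemma 3.5, shows that passing a blossom costs nothing on average. The step from two to four resembles the rounding for directed multiway cut [NZ01, CM16].

Section 2 states the rounding theorem and reduces it to a statement on alternating cycles and paths. Section 3 proves it. Section 4 shows that both factors are tight and corrects a complexity statement of [LM26]. Section 5 treats variants that have no constant factor.

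## 2 Matching-Type Problems

### 2.1 The Rounding Theorem

**Definition 2.1.** A lower-level problem is of *matching type* if its feasible set is given as

$$Y=\{y\in\{0,1\}^n:(Ay)_i\in R_i\ \ \forall i\in[m]\},$$

where $A\in\mathbb Z^{m\times n}$ satisfies $\sum_i|a_{ij}|\le2$ for every column $j$, and every $R_i$ is a finite arithmetic progression of integers with step one or two. The problem is *even* if every $R_i$ has step two. A single number counts as a progression with step two.

Perfect matchings, $f$-factors and $T$-joins give even problems. Matchings, edge covers and subgraphs with lower and upper degree bounds are of matching type. Maximization is included by negating $d$ and $w$.

**Theorem 2.2.** *Consider a matching-type problem with $d\in\mathbb Z^n$ and $y^0\in Y$. From any feasible modification $w\in\mathbb Q^n$, one can compute in polynomial time a feasible modification $\bar w\in\mathbb Z^n$ with $\|\bar w\|_1\le4\|w\|_1$. If the problem is even, one can achieve $\|\bar w\|_1\le2\|w\|_1$.*

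### 2.2 Alternating Cycles and Paths

An *alternating instance* $(G,M,\lambda)$ consists of a loopless multigraph $G=(V,E)$, a matching $M$ and lengths $\lambda\in\mathbb Z^M$. The vertices not covered by $M$ are called *terminals*. They form a set $T$ and are required to be pairwise non-adjacent.

Vectors indexed by $M$ are extended by zero to $E$. We write $x(F)=\sum_{e\in F}x_e$ and $|x|=\|x\|_1$, and we denote by $\chi_e$ the unit vector of an edge $e$. A vector $x\in\mathbb R^M_{\ge0}$ is a *cover* if

$$(\lambda+x)(C)\ge0\quad\text{for every $M$-alternating cycle and every $M$-augmenting path }C .$$

The following reduction uses a gadget in the style of Tutte [Tut54]. It matters that every edge of $M$ corresponds to an original variable, because the rounding may modify any edge of $M$. Let $D$ be the diagonal matrix with $D_{jj}=1-2y^0_j$.

**Lemma 2.3.** *For a matching-type problem with $d\in\mathbb Z^n$ and $y^0\in Y$, one can construct in polynomial time an alternating instance with $M=\{e_1,\dots,e_n\}$ and the following properties.*

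1. *If $w$ is feasible, then the positive part of $Dw$ is a cover.*
2. *If $x$ is a cover, then $Dx$ is feasible.*
3. *If the problem is even, then $T=\emptyset$.*

*Proof.* Substitute $y=y^0+D\xi$ with $\xi\in\{0,1\}^n$. This replaces $A$ by $AD$ and shifts every $R_i$ so that $0\in R_i$. Set $\lambda=Dd$. Then $w$ is feasible if and only if $x=Dw$ satisfies

$$(\lambda+x)^\top\xi\ge0\quad\text{for all feasible }\xi. \tag{1}$$

Replacing $x$ by its positive part preserves (1). It therefore suffices to construct an instance whose covers are the non-negative solutions of (1).

Add a redundant row with entries $a_{0j}=2-\sum_{i\ge1}|a_{ij}|$ and $R_0=\{0,1,\dots,2n\}$. If the problem is even, all other rows take even values on feasible points. The sum of all rows has even entries, so in this case we take $R_0=\{0,2,\dots,2n\}$ instead.

For each entry $a_{ij}$, create $|a_{ij}|$ vertices, called *ends* of column $j$ in row $i$, and give them the sign of $a_{ij}$. Every column $j$ has exactly two ends, which we join by the matching edge $e_j$ of length $\lambda_j$. Join two distinct ends in row $i$ by a non-matching edge if the sum of their signs lies in $R_i$. For every $\varepsilon\in\{\pm1\}\cap R_i$, add one terminal adjacent to all ends of sign $\varepsilon$ in row $i$. An even problem gets no terminals.

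Let $x$ be a cover and let $\xi$ be feasible. In each row $i$, consider the ends of the columns with $\xi_j=1$. Pair ends of opposite sign as long as possible. Then pair the remaining ends, and join a last unpaired end to its terminal. The required edges exist because the progression $R_i$ contains $0$ and $(A\xi)_i$. We obtain disjoint alternating cycles and augmenting paths whose matching edges are those selected by $\xi$. Hence (1) holds.

Conversely, let $x\ge0$ satisfy (1). Suppose that some alternating cycle or augmenting path $C$ has $(\lambda+x)(C)<0$, and choose one with the fewest edges. Call a non-matching edge *positive* if all its non-terminal endpoints have sign $+1$, and define *negative* edges likewise.

Assume that $C$ traverses two positive edges of row $i$, first $ab$ and then $a'b'$. At most one of these four vertices is a terminal, and it can only be $a$ or $b'$. Thus $2\in R_i$, and the non-matching edges $a'b$ and $ab'$ exist. Using them instead of $ab$ and $a'b'$ splits $C$ into two smaller alternating cycles, or into an alternating cycle and an augmenting path. One of the two has negative length, a contradiction. The same argument applies to negative edges.

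Consequently, row $i$ takes a value $r^++r^-$ on the incidence vector of $C\cap M$, where $r^-\le0\le r^+$ and $r^-,r^+\in R_i$. This value lies between $r^-$ and $r^+$, and it is even if $R_i$ has step two. So it belongs to $R_i$. The incidence vector is therefore feasible and violates (1), a contradiction. □

### 2.3 Blossom Duals

We use Edmonds' theorem in the following form [Edm65]; see also [KV18, Chapter 11]. Let $M$ be a max weight matching for rational weights $\omega$. Then one can compute in polynomial time a vector $\pi\in\mathbb Q^V$, a laminar family $\mathcal B$ of odd vertex sets of size at least three, and rational numbers $s_B>0$ for $B\in\mathcal B$, such that:

- $\pi_u+\pi_v+2\sum_{B\ni u,v}s_B\ge\omega_{uv}$ for every edge $uv$, with equality on $M$;
- $\pi$ vanishes on the vertices not covered by $M$;
- every $B\in\mathcal B$ contains $(|B|-1)/2$ edges of $M$.

The members of $\mathcal B$ are called *blossoms*.

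**Lemma 2.4.** *Given a rational cover $x$, one can compute in polynomial time $\pi\in\mathbb Q^V$ with $\pi_t=0$ for $t\in T$, a laminar family $\mathcal B$ of blossoms, each containing $(|B|-1)/2$ edges of $M$, and rational numbers $s_B>0$ with*

$$\pi_u+\pi_v+2\sum_{B\ni u,v}s_B\ \begin{cases}=\lambda_e+x_e&\text{for } e=uv\in M,\\ \ge0&\text{for } e=uv\in E\setminus M.\end{cases} \tag{2}$$

*Proof.* Set $\omega_e=\lambda_e+x_e+K\,|e\setminus T|$ with $K=\|\lambda+x\|_1$. For a matching $M'$ that misses $j$ vertices of $V\setminus T$, we have

$$\omega(M)-\omega(M')=jK+(\lambda+x)(M\setminus M').$$

For $j\ge1$, this is non-negative by the choice of $K$. For $j=0$, it is non-negative because $M\triangle M'$ consists of alternating cycles and augmenting paths. So $M$ has maximum weight. Apply Edmonds' theorem and subtract $K$ from $\pi_v$ for all $v\notin T$. □

Every blossom has exactly one vertex that is not matched inside it. We speak of a *terminal blossom* if this vertex is a terminal, and of an *ordinary blossom* otherwise. No edge of $M$ leaves a terminal blossom. An ordinary blossom contains no terminal and is left by exactly one edge of $M$.

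## 3 Rounding

Fix a rational cover $x$ and a dual solution as in Lemma 2.4. By Lemma 2.3, we have to find an integral cover of norm at most $4|x|$, and of norm at most $2|x|$ if $T=\emptyset$.

### 3.1 Rounding Schemes

For a threshold $\theta\in\mathbb R$, define

$$N_\theta(a)=\lceil a-\theta\rceil+\lfloor a+\theta\rfloor .$$

Thus $N_\theta(a)/2$ is a half-integer close to $a$. We apply $N_\theta$ to vectors componentwise. The function $N_\theta$ is non-decreasing and odd, and $N_\theta(a+1)=N_\theta(a)+2$. Hence, for $j\in\mathbb Z$,

$$a+a'\ge j\ \Longrightarrow\ N_\theta(a)+N_\theta(a')\ge2j. \tag{3}$$

The definition also gives

$$\int_0^{1/2}N_\theta(a)\,d\theta=\int_0^1\lfloor a+\theta\rfloor\,d\theta=a, \tag{4}$$

$$|\theta-\theta'|\le s\ \Longrightarrow\ N_\theta(a-s)\le N_{\theta'}(a). \tag{5}$$

For fixed $a$, the function $\theta\mapsto N_\theta(a)$ has at most one breakpoint in $(0,\frac12)$. Apart from finitely many $\theta$ in each bounded interval,

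$$N_{-\theta}(a)=N_\theta(a)=N_{\theta+1}(a),\qquad N_\theta(a-\tfrac12)=N_{1/2-\theta}(a)-1. \tag{6}$$

All functions of $\theta$ below are step functions. Statements about them are always meant up to finitely many exceptional values in each bounded interval.

We build the rounded solution along the laminar family, from the inside out. The next definition records what a partial solution guarantees to the rest of the graph. It measures modifications in half units.

**Definition 3.1.** A *region* is a set $S\subseteq V\setminus T$ that is left by at most one edge of $M$. If there is such an edge, it is the *base edge* $e_b$, and its endpoint $b\in S$ is the *base*.

A *fragment* of $S$ is a set $F\subseteq E[S]$ such that $F\setminus M$ is a matching and every vertex covered by $F\setminus M$, except possibly the base, is also covered by $F\cap M$. Let $\sigma_F(v)=\deg_{F\cap M}(v)-\deg_{F\setminus M}(v)$, and let $\hat F$ be the set of edges of $M$ that contain a vertex covered by $F$.

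A vector $h\in\mathbb Z^M_{\ge0}$ *fits* the labels $L\in\mathbb Z^S$ if every fragment $F$ of $S$ satisfies

$$2\lambda(F)+h(\hat F)\ \ge\ \sum_{v\in S}\sigma_F(v)L_v. \tag{7}$$

We have $\sigma_F(v)\in\{0,1\}$ for $v\ne b$, and $\sigma_F(b)\in\{0,-1\}$. The set $\hat F$ consists of $F\cap M$, together with the base edge if $\sigma_F(b)=-1$. Below, adding a number to a vector means adding it to every entry.

**Lemma 3.2.** *Let $h$ fit the labels $L$ on a region $S$.*

1. *The vector $h$ also fits $L-1$.*
2. *If $S$ has a base $b$ and $L'\le L$ is integral, then $h+(L_b-L'_b)\chi_{e_b}$ fits $L'$.*
3. *Suppose that all labels $L_v$ have the same parity and that $h=2z+k$ with $z,k\in\mathbb Z^M_{\ge0}$ and $k\ne0$. Then there is $z^*\in\mathbb Z^M_{\ge0}$ with $|z^*|=|z|+|k|-1$ such that $2z^*$ fits $L$.*

*Proof.* The sum $\sum_v\sigma_F(v)=2|F\cap M|-2|F\setminus M|$ is even and at least $-1$. Hence it is non-negative, which proves the first claim.

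When labels decrease, only the term of the base can raise the right-hand side of (7). It does so only if $\sigma_F(b)=-1$, and then $e_b\in\hat F$. This proves the second claim.

For the third claim, choose $e$ with $k_e\ge1$ and set $z^*=z+k-\chi_e$. Then $2z^*\ge h-\chi_e$, so $2z^*$ violates (7) by at most one. For $2z^*$ both sides of (7) are even, so there is no violation. □

**Definition 3.3.** Let $S$ be a region and $p\in\mathbb Q^S$. A *scheme* for $(S,p)$ is a step function that assigns to each $\theta\in(0,\frac12)$ a pair $z^\theta,k^\theta\in\mathbb Z^M_{\ge0}$, of *price* $c(\theta)=|z^\theta|+|k^\theta|$, such that

- **(S1)** $2z^\theta+k^\theta$ fits $N_\theta(p)$ for all $\theta$;
- **(S2)** $|z^\theta|\le c(\theta')$ for all $\theta$ and $\theta'$.

The *cost* of the scheme is $\int_0^{1/2}c(\theta)\,d\theta$.

Here $z^\theta$ counts whole units, and $k^\theta$ counts half units that are already paid for as whole units. Condition (S2) ensures that a pair of more than the minimum price still contains a half unit. Lemma 3.2(3) can then be used to save one unit.

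**Lemma 3.4.** *Let a region $S$ be partitioned into regions $S_1,\dots,S_r$, and let $p\in\mathbb Q^S$. Suppose that every edge $e=uv$ between different parts satisfies $p_u+p_v=\lambda_e+x_e$ if $e\in M$, and $p_u+p_v\ge0$ otherwise. Then schemes for the pairs $(S_i,p|_{S_i})$ yield a scheme for $(S,p)$. Its cost is the sum of their costs plus $x(M')$, where $M'$ is the set of matching edges between different parts.*

*Proof.* For each $\theta$, let $L=N_\theta(p)$ and add up the pairs of the parts. For every $e=uv\in M'$, add $L_u+L_v-2\lambda_e$ to $k^\theta_e$. This number is non-negative by (3), and its integral is $x_e$ by (4). So the cost is as claimed. Summing (S2) over the parts gives (S2) for $S$.

Let $F$ be a fragment of $S$. Then $F_i=F\cap E[S_i]$ is a fragment of $S_i$, because every vertex of $S_i$ other than its base has its matching edge inside $S_i$. Moreover, $\hat F_i\subseteq\hat F$. The right-hand side of (7) equals

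$$\sum_{uv\in F\cap M}(L_u+L_v)-\sum_{uv\in F\setminus M}(L_u+L_v).$$

The terms of the edges in $F_i$ are accounted for by (7) for $S_i$. The term of an edge $e\in F\cap M'$ equals $2\lambda_e$ plus the amount added to $k_e^\theta$. A non-matching edge between different parts contributes at most zero by (3). Summing up proves (S1). □

### 3.2 Leaving a Blossom

By (2), the potentials that apply inside a blossom $B$ exceed those just outside by $s_B$. So we have to lower all potentials in $B$ by $s_B$. Doing this separately for each threshold by Lemma 3.2(2) would raise the cost by $s_B$, and the sum of these amounts is not bounded in terms of $|x|$. We recover the whole amount, either by reusing the pairs of cheaper thresholds or by parity.

**Lemma 3.5.** *Let $S$ be a region with base $b$, and let $s\ge0$ be rational. Every scheme for $(S,p)$ can be turned into a scheme for $(S,p-s)$ of no larger cost.*

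*Proof.* **Step 1: reduction to $s<\frac12$.** Assign to $\theta$ the pair of $\frac12-\theta$. By (6) and Lemma 3.2(1), this is a scheme for $(S,p-\frac12)$ of the same cost. Doing so $\lfloor2s\rfloor$ times amounts to at most one reflection. We may thus assume $s<\frac12$.

For the other two steps, consider the integer-valued function

$$\beta(\theta)=c(\theta)+N_\theta(p_b).$$

Let $\beta'(\theta)=c'(\theta)+N_\theta(p_b-s)$ be the corresponding function of the scheme to be constructed. By (4), the two costs are $\int\beta-p_b$ and $\int\beta'-p_b+s$. So we need

$$\int_0^{1/2}\beta'\ \le\ \int_0^{1/2}\beta-s. \tag{8}$$

Suppose that $2z+k$ fits labels $L\ge N_\theta(p-s)$. We *transfer* the pair $(z,k)$ to $\theta$ by adding $L_b-N_\theta(p_b-s)$ to $k$ on the base edge. By Lemma 3.2(2), the new pair satisfies (S1) at $\theta$, and it gives

$$\beta'(\theta)=|z|+|k|+L_b. \tag{9}$$

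In particular, by (5), the old pair of any $\theta'$ with $|\theta-\theta'|\le s$ can be transferred to $\theta$, with $\beta'(\theta)=\beta(\theta')$. A transfer does not change $z$ and does not lower the price. Hence (S2) is preserved as long as only old pairs are transferred.

**Step 2: reduction to constant $\beta$.** Divide $(0,\frac12)$ into intervals on which the pair and $\beta$ are constant. Let $\mu=\min\beta$, and let $\Theta$ be the union of the intervals with $\beta=\mu$. Let $r$ be the supremum of $\operatorname{dist}(\theta,\Theta)$ over $\theta\in(0,\frac12)$.

First let $s\le r$. If $\operatorname{dist}(\theta,\Theta)<s$, transfer to $\theta$ the pair of a nearest interval of $\Theta$. Otherwise, transfer the old pair of $\theta$ itself. Then $\beta'=\mu$ in the first case and $\beta'=\beta$ in the second. The distance to $\Theta$ is 1-Lipschitz and takes all values in $(0,s)$. So the set where it lies in $(0,s)$ has measure at least $s$. On this set $\beta\ge\mu+1$, and (8) follows.

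If $s>r$, apply this construction with $r$ in place of $s$. We get a scheme for $(S,p-r)$ of no larger cost whose function $\beta$ is constant. It remains to lower the potentials by $s-r$. We may therefore assume that $\beta\equiv\mu$ and $0<s<\frac12$.

**Step 3: constant $\beta$.** Let $\varphi$ be the least multiple of $\frac12$ with $\varphi\ge p_b$. Put $\delta=\theta$ if $\varphi$ is an integer, and $\delta=\frac12-\theta$ otherwise. By (6),

$$N_\theta(a)=2\varphi+\lceil a-\varphi-\delta\rceil+\lfloor a-\varphi+\delta\rfloor. \tag{10}$$

Define the labels

$$L_v=2\varphi-1+2\lceil p_v-\varphi\rceil\qquad(v\in S).$$

They all have the same parity. Since $-\frac12<p_b-\varphi\le0$, we have $L_b=2\varphi-1$. Formula (10) gives three facts.

- We have $N_\theta(p_b)\le2\varphi$, with equality for $\delta>\varphi-p_b$. Hence the minimum price is $c_{\min}=\mu-2\varphi$.
- For sufficiently small $\delta$, we have $N_\theta(p_v)=2\varphi+\lceil p_v-\varphi\rceil+\lfloor p_v-\varphi\rfloor\ge L_v$ for all $v\in S$.
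- For $\delta<s$, we have $N_\theta(p-s)\le L$, because $\lfloor p_v-\varphi-s+\delta\rfloor\le\lceil p_v-\varphi\rceil-1$.

Take the old pair of a threshold with sufficiently small $\delta$. Apply Lemma 3.2(2), adding the required amount to its second component, to obtain a pair $(z,k)$ such that $2z+k$ fits $L$. Its price is $\mu-L_b=c_{\min}+1$. By (S2), $|z|\le c_{\min}$, and thus $k\ne0$. Lemma 3.2(3) now provides $z^*$ with $|z^*|=c_{\min}$ such that $2z^*$ fits $L$.

Transfer $(z^*,0)$ to all thresholds with $\delta<s$. They form an interval of length $s$, on which (9) gives $\beta'=c_{\min}+L_b=\mu-1$. To every other threshold, transfer its own old pair, so that $\beta'=\mu$ there. This proves (8). All new prices are at least $c_{\min}$, and all first components have norm at most $c_{\min}$. So (S2) holds as well. □

Partition $V\setminus T$ into *classes*, where two vertices are in the same class if they lie in the same terminal blossoms. No matching edge leaves a terminal blossom, so every class is a region without a base. By laminarity, every ordinary blossom lies inside one class. For a class $W$, let $q_W$ be the sum of $s_B$ over the terminal blossoms $B$ that contain $W$.

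**Proposition 3.6.** *For every class $W$, a scheme for $(W,\pi|_W+q_W)$ of cost at most $x(E[W])$ can be computed in polynomial time.*

*Proof.* Let $S$ be a class or an ordinary blossom, and put $p^S=\pi|_S+\sum_{B\supseteq S}s_B$. For a class $W$ this is $\pi|_W+q_W$, since $W$ has even size and thus is not a blossom. By induction on $|S|$, we construct a scheme for $(S,p^S)$ of cost at most $x(E[S])$.

Partition $S$ into the maximal ordinary blossoms properly contained in it and the remaining single vertices. A single vertex gets the zero scheme. For a blossom $B$ of the partition, we have $p^B=p^S|_B+s_B$. So induction and Lemma 3.5 give a scheme for $(B,p^S|_B)$ of cost at most $x(E[B])$. The blossoms containing both endpoints of an edge between different parts are exactly those containing $S$. Hence (2) gives the assumption of Lemma 3.4, which completes the induction.

Lemma 3.4 adds at most two breakpoints per matching edge. In Lemma 3.5, extending the intervals of $\Theta$ does not increase the number of intervals, and the other operations add a constant number of breakpoints. So all schemes have $O(|V|)$ intervals. Each application of Lemma 3.5 raises the largest price by at most a constant. It at most doubles a common denominator of $\frac12$, the dual values and the breakpoints, since $r$ may be half the distance between two breakpoints. Thus all numbers have polynomial encoding length. □

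### 3.3 Proof of the Rounding Theorem

*Proof of Theorem 2.2.* **The case $T=\emptyset$.** Here $V$ is the only class. Take its scheme from Proposition 3.6 and a pair $(z,k)$ of minimum price. This price is at most $2|x|$. Every alternating cycle $C$ is a fragment with $\sigma_C=0$ and $\hat C=C\cap M$. By (S1),

$$2(\lambda+z+k)(C)\ \ge\ 2\lambda(C)+(2z+k)(C)\ \ge\ 0 .$$

So $z+k$ is an integral cover of norm at most $2|x|$. By Lemma 2.3, this settles the theorem for even problems.

**The general case.** For each class $W$, let $g_W(\theta)=z^\theta+k^\theta$ for the scheme from Proposition 3.6. Extend the scheme to an even function of $\theta\in\mathbb R$ with period one. By (6), property (S1) remains true. The mean of $|g_W|$ over a period is at most $2x(E[W])$. For $\alpha\in(0,1)$, set

$$\bar x=\sum_W\big(g_W(q_W+\alpha)+g_W(q_W-\alpha)\big).$$

This is a step function of $\alpha$ with polynomially many intervals, and its mean norm is at most $4|x|$. Choose a non-exceptional $\alpha$ in a cheapest interval, with $\pi_v+\alpha\notin\mathbb Z$ for all $v$. We show that $\bar x$ is a cover. Write $\bar\lambda=\lambda+\bar x$.

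Fix $\gamma\in\{\alpha,-\alpha\}$. For $v\in V$, and for $u$ in a class $W$, define

$$\mathrm{out}(v)=\lceil\pi_v-\gamma\rceil,\qquad \mathrm{in}(u)=\lceil-\pi_u-2q_W-\gamma\rceil .$$

We need two inequalities.

First, let $P$ be an alternating path from $u$ to $v$ inside a class $W$ that starts and ends with a matching edge. We claim that

$$\bar\lambda(P)\ge\mathrm{out}(v)-\mathrm{in}(u). \tag{11}$$

Put $p=\pi+q_W$ and $\theta=q_W+\gamma$. The right-hand side of (11) equals $\Delta=\lceil p_v-\theta\rceil+\lfloor p_u+\theta\rfloor$. Let $\Delta'=\lceil p_u-\theta\rceil+\lfloor p_v+\theta\rfloor$. Both integers differ from $p_u+p_v$ by less than one, so $\Delta'\ge\Delta-1$. The path $P$ is a fragment of $W$, and $\bar x\ge g_W(\theta)$. Hence (S1) gives

$$2\bar\lambda(P)\ \ge\ N_\theta(p_u)+N_\theta(p_v)\ =\ \Delta+\Delta'\ \ge\ 2\Delta-1 .$$

As $\bar\lambda(P)$ is an integer, (11) follows.

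Second, let $vu$ be an edge with $u$ in a class $W$ and $v\notin W$, where $v$ may be a terminal. This edge is not in $M$. Every blossom containing both its endpoints is a terminal blossom containing $W$. So (2) gives $\pi_u+\pi_v+2q_W\ge0$, and therefore

$$\mathrm{out}(v)\ge\mathrm{in}(u). \tag{12}$$

Now let $C$ be an alternating cycle. If $C$ lies inside a class, then $\bar\lambda(C)\ge0$ as in the case $T=\emptyset$. Otherwise, cut $C$ at its edges between different classes. Summing (11) and (12) around the cycle gives $\bar\lambda(C)\ge0$.

Next, let $P$ be an alternating path from a terminal $t$ to a vertex $v$ that has no edges or ends with a matching edge. The same summation gives $\bar\lambda(P)\ge\mathrm{out}(v)-\mathrm{out}(t)$. Add these inequalities for $\gamma=\alpha$ and $\gamma=-\alpha$. Since $\pi_t=0$, we obtain

$$2\bar\lambda(P)\ \ge\ \lceil\pi_v-\alpha\rceil+\lceil\pi_v+\alpha\rceil-1\ =\ N_\alpha(\pi_v). \tag{13}$$

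Finally, let $C$ be an augmenting path from $t$ to $t'$. Let $B$ be the maximal blossom containing $t$, or $B=\{t\}$ if there is none. Then $t'\notin B$, so $C$ has a first edge $vv'$ leaving $B$. This edge is not in $M$, and by laminarity no blossom contains both its endpoints. Thus $\pi_v+\pi_{v'}\ge0$ by (2). Apply (13) to the part of $C$ from $t$ to $v$ and to the part from $t'$ to $v'$. With (3), we get

$$2\bar\lambda(C)\ \ge\ N_\alpha(\pi_v)+N_\alpha(\pi_{v'})\ \ge\ 0 .$$

So $\bar x$ is an integral cover of norm at most $4|x|$, and Lemma 2.3 completes the proof. □

An optimal continuous modification can be found in polynomial time by the ellipsoid method, as in [AO01]. Indeed, a max weight matching for the weights $\omega$ in the proof of Lemma 2.4 either shows that $x\ge0$ is a cover or exhibits a violated inequality. This gives the following consequence.

**Corollary 3.7.** *For integral original weights, the integral inverse problem w.r.t. $\ell_1$ has a polynomial-time 4-approximation for all matching-type problems and a polynomial-time 2-approximation for the even ones.*

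## 4 Tightness and Complexity

Let $H$ be a simple graph with vertex set $U$ and at least one edge, and let $\tau(H)$ be the size of a minimum vertex cover. A *fractional vertex cover* is a vector $f\in\mathbb R^U_{\ge0}$ with $f_i+f_j\ge1$ for all $ij\in E(H)$.

### 4.1 Perfect Matchings

As noted in the introduction, the hardness of this problem is known. We include a short reduction because we need its exact optimal value.

**Proposition 4.1.** *From $H$, one can construct in polynomial time an inverse min weight perfect matching instance with weights in $\{0,1\}$, $\mathrm{opt}_{\mathbb Z}=\tau(H)$ and $\mathrm{opt}_{\mathbb R}\le|U|/2$. Every feasible integral $w$ yields in polynomial time a vertex cover of size at most $\|w\|_1$.*

*Proof.* For $i\in U$, take a required edge $a_ib_i$ of weight one. For $ij\in E(H)$, add an edge $a_ia_j$ of weight one and an edge $b_ib_j$ of weight zero.

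Given a fractional vertex cover $f$, decrease the weight of $a_ib_i$ by $f_i$. Assign the potential $\frac12$ to $a_i$ and $\frac12-f_i$ to $b_i$. The new weight of every edge is at least the sum of the potentials of its endpoints, with equality for required edges. So the required matching is optimal. Taking for $f$ a minimum vertex cover or the constant $\frac12$ gives the two upper bounds.

Conversely, let $w$ be feasible and integral. For $ij\in E(H)$, exchanging along the cycle $a_ib_ib_ja_j$ lowers the original weight. So this cycle contains a modified edge. Selecting the index of one endpoint of each modified edge gives a vertex cover of size at most $\|w\|_1$. □

### 4.2 Max Weight Matchings

An uncovered vertex can be used only once by an augmenting path, but it has no matching edge whose weight could be changed. This allows us to nest two vertex cover problems.

**Proposition 4.2.** *From $H$, one can construct in polynomial time an inverse max weight matching instance with all weights equal to one, $\mathrm{opt}_{\mathbb Z}=\tau(H)^2$ and $\mathrm{opt}_{\mathbb R}\le|U|^2/4$. Every feasible integral $w$ yields in polynomial time a vertex cover of size at most $\sqrt{\|w\|_1}$.*

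*Proof.* Take an uncovered vertex $t_i$ for each $i\in U$ and a required edge $a_{ij}b_{ij}$ for each $(i,j)\in U^2$. Add the edges

- $t_ia_{ij}$ for all $i,j\in U$,
- $b_{ij}b_{ij'}$ for all $i\in U$ and $jj'\in E(H)$,
- $a_{ij}a_{i'k}$ for all $ii'\in E(H)$ and $j,k\in U$.

Every augmenting path starts with

$$t_i,\ a_{ij},\ b_{ij},\ b_{ij'},\ a_{ij'},\ a_{i'k},\ b_{i'k},\ b_{i'k'},\ a_{i'k'} \tag{14}$$

for some $ii',jj',kk'\in E(H)$. Conversely, every such sequence followed by $t_{i'}$ is an augmenting path.

Given a fractional vertex cover $f$, increase the weight of $a_{ij}b_{ij}$ by $f_if_j$. The required edges in (14) gain

$$f_i(f_j+f_{j'})+f_{i'}(f_k+f_{k'})\ \ge\ f_i+f_{i'}\ \ge\ 1$$

in total. So no augmenting path improves the required matching. All other components of a symmetric difference with another matching have at least as many required edges as other edges, and do not improve it either. This gives the two upper bounds.

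Let $w$ be feasible and integral. For every modified edge, select the index pair of one endpoint of the form $a_{ij}$ or $b_{ij}$. This gives a set $X\subseteq U^2$ with $|X|\le\|w\|_1$. Let $X_i=\{j:(i,j)\in X\}$, and let $I$ be the set of all $i$ for which $X_i$ is a vertex cover.

Suppose that $I$ misses an edge $ii'$. Then $X_i$ misses some edge $jj'$, and $X_{i'}$ misses some edge $kk'$. The augmenting path given by (14) and $t_{i'}$ then has no modified edge, a contradiction. So $I$ is a vertex cover. Since $\sum_{i\in I}|X_i|\le\|w\|_1$, one of the vertex covers $I$ and $X_i$, $i\in I$, has size at most $\sqrt{\|w\|_1}$. □

### 4.3 Approximation Thresholds

**Theorem 4.3.** *Consider integral original weights and the $\ell_1$-norm. Let $\rho^*=2$ for the inverse min weight perfect matching problem and $\rho^*=4$ for the inverse max weight matching problem.*

1. *The supremum of $\mathrm{opt}_{\mathbb Z}/\mathrm{opt}_{\mathbb R}$ over all instances with $\mathrm{opt}_{\mathbb R}>0$ equals $\rho^*$.*
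2. *The integral inverse problem has a polynomial-time $\rho^*$-approximation.*
3. *A polynomial-time $\rho$-approximation for a fixed $\rho<\rho^*$ would give a polynomial-time approximation of vertex cover with a fixed factor below two.*

*Proof.* The upper bounds are Theorem 2.2 and Corollary 3.7. For $H=K_r$, Propositions 4.1 and 4.2 give ratios of at least $2(1-\frac1r)$ and $4(1-\frac1r)^2$. The same propositions turn a $\rho$-approximation into an approximation of vertex cover with factor $\rho$ and $\sqrt\rho$, respectively. □

Approximating vertex cover within a fixed factor below two is $\mathcal{NP}$-hard under the Unique Games Conjecture [KR08], and the recent preprint [Ope26] proves this hardness unconditionally. With that result, both approximation factors are optimal unless $\mathcal P=\mathcal{NP}$.

**Remark 4.4.** Max weight matching is a full-dimensional 0-1 program, and by Proposition 4.2 it is $\mathcal{NP}$-hard to decide whether $\mathrm{opt}_{\mathbb Z}\le\gamma$ for a given bound $\gamma$. So the membership in co$\mathcal{NP}$ stated in [LM26, Theorem 3.6] cannot hold for $\ell_1$ unless $\mathcal{NP}=\text{co}\mathcal{NP}$. The gap is in [LM26, Lemma 3.3], which applies a separation argument of [BR21] to the non-convex set of integer points in a norm ball. For an integral radius $\gamma$, the convex hull of these points is the whole $\ell_1$-ball. The lemma would thus make $\mathrm{opt}_{\mathbb Z}\le\gamma$ equivalent to $\mathrm{opt}_{\mathbb R}\le\gamma$. Proposition 4.2 with $H=K_4$ and $\gamma=4$ is a counterexample.

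## 5 Variants Without a Constant Factor

Lemma 3.5 moves modifications from the inside of a blossom to its base edge. This requires that the base edge can be modified at the same price as every other edge. The next result shows that the requirement cannot be dropped. It covers the model in which weights can only be increased, as studied in [LM25] for partial inverse problems. The proof iterates the nesting of Proposition 4.2.

**Theorem 5.1.** *Consider the inverse min weight perfect matching problem on multigraphs with $n$ edges and weights in $\{0,1\}$. Suppose that weights can only be increased, or that the norm is a weighted $\ell_1$-norm given in the input. In both cases, the ratio between the integral and the continuous optimum can be $\Omega(n^{1/7})$. Moreover, the integral problem has no polynomial-time constant-factor approximation unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Let $H$ and $U$ be as in Section 4, let $h\ge1$, and put $K=|U|^h$. A *bundle* consists of $K$ parallel non-required edges. We define graphs $\Gamma_0,\dots,\Gamma_h$, each with two ports $s$ and $t$. The graph $\Gamma_0$ is a single non-required edge $st$, called a *leaf edge*.

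To build $\Gamma_{j+1}$, take new ports $s$ and $t$. For each $i\in U$, take a copy of $\Gamma_j$ with ports $s_i,t_i$, new vertices $a_i,b_i$ and required edges $a_is_i$ and $t_ib_i$. Join $a_i$ to both $s$ and $t$ by bundles. Join $b_i$ to $b_{i'}$ by a bundle for every $ii'\in E(H)$.

The instance consists of $\Gamma_h$ and a required edge of weight one between its ports. All other weights are zero. The required edges form a perfect matching.

Call an alternating path between the ports of $\Gamma_j$ a *route*. A route of $\Gamma_{j+1}$ goes from $s$ to some $a_i$ and along a route of copy $i$ to $b_i$. It continues to some $b_{i'}$ with $ii'\in E(H)$, backwards along a route of copy $i'$ to $a_{i'}$, and then necessarily to $t$. Every such combination is a route. In particular, a route of $\Gamma_h$ contains $2^h$ of the $|U|^h$ leaf edges.

A non-negative modification of the leaf edges is feasible if it adds at least one to every route of $\Gamma_h$. Adding $2^{-h}$ to every leaf edge shows that the continuous optimum is at most $(|U|/2)^h$. The leaf edges are indexed by $U^h$. Adding one to those in $X^h$, for a minimum vertex cover $X$, shows that the integral optimum is at most $\tau(H)^h$.

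In the weighted variant, give the required edges the coefficient $K$ in the norm and all other edges the coefficient one. In either variant, consider a feasible integral modification of norm less than $K$. It decreases no required edge, so every route contains a modified non-required edge. It also leaves an edge of every bundle unchanged. Hence the modified leaf edges meet all routes.

If a set of leaf edges meets all routes of $\Gamma_{j+1}$, then the copies of $\Gamma_j$ in which it meets all routes form a vertex cover of $H$. By induction, at least $\tau(H)^h$ leaf edges are modified. Since $K\ge\tau(H)^h$, the integral optimum equals $\tau(H)^h$.

For $H=K_4$, we have $n=O(16^h)$, and the ratio is at least $(3/2)^h$. This is $\Omega(n^{1/7})$ because $(3/2)^7>16$. For fixed $h$, the construction takes polynomial time, and a $\rho$-approximation determines $\tau(H)$ within a factor of $\rho^{1/h}$. For large $h$ this factor is below $7/6$, and such an approximation is $\mathcal{NP}$-hard [Hås01]. □

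The restriction to 0-1 variables in Theorem 2.2 is needed as well.

**Proposition 5.2.** *For the inverse perfect $b$-matching problem with $n$ non-negative integer variables, weights in $\{0,1\}$ and the unweighted $\ell_1$-norm, the ratio between the integral and the continuous optimum can be $\Omega(n)$.*

*Proof.* Join two vertices $v$ and $v'$ by a bridge, and attach $r$ otherwise disjoint triangles to each of them. Then $n=6r+1$. Let $y^0$ be two on every edge, and let $b$ be its degree vector. The edges of the triangles at $v$ have weight one, and all other edges have weight zero.

Add $\frac12$ to the bridge. Then every weight is the sum of two vertex potentials, which are $\frac12$ on the side of $v$ and zero on the other side. So all perfect $b$-matchings have the same weight, and the continuous optimum is at most $\frac12$.

Take a triangle $C$ at $v$ and a triangle $C'$ at $v'$. Let $g$ be $2$ on the bridge, $-1$ on the four edges of $C\cup C'$ at $v$ and $v'$, $1$ on the other two edges of $C\cup C'$, and zero elsewhere. Both $y^0+g$ and $y^0-g$ are perfect $b$-matchings, so every feasible $w$ satisfies $(d+w)^\top g=0$. For integral $w$, this implies that $w(C)+w(C')$ is odd. As this holds for all $C$ and $C'$, all triangles on one side contain a modified edge. The integral optimum is therefore at least $r$. □

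## 6 Conclusion

For matching-type 0-1 problems with integral weights, requiring integral modifications raises the optimal $\ell_1$-norm by a factor of at most four, and by at most two for even problems. The continuous inverse problem thus remains a good guide although it is not half-integral. For max weight matching and perfect matching, rounding its solution achieves the best possible approximation factor, given the factor-two hardness of vertex cover. The constant depends on being able to modify every weight in either direction at the same price.

Our algorithm first solves the continuous inverse problem, and it would be interesting to reach the same factors by a purely combinatorial method. We also do not know whether a constant factor holds for general factor problems, in which one set $R_i$ may have steps of both sizes one and two. Finally, the rounding creates ties on the lower level, so the pessimistic version needs different arguments.
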